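# Optimal learning curves of Soft Margin Classifiers for every slack exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the learning curves of optimally tuned Soft Margin Classifiers from below and from above, for every exponent $k\ge1$ of the slack variables. We work in the thermodynamic limit, without bias, with gaussian patterns whose classes depend on a single projection and have nonzero average stability. For $k>1$, an explicit formula gives the best attainable angle to the teacher for every such rule and every training set size, up to factors depending only on $k$. For $k=1$ the formula is an upper bound, and it is tight when the average stability is bounded away from zero.

It follows that an exponent $k>1$ never saves more than a constant factor of examples, depending only on $k$, over $k=1$. The converse fails by an unbounded factor, even when the unavoidable errors lie in a thin strip, a case for which $k=2$ has been recommended. Finally, for every $k>2$, weak multiplicative noise makes the optimally tuned error rise over a range of training set sizes, by a factor that diverges as the noise vanishes.

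## 1. Introduction

A Support Vector Machine [1] separates two classes by the hyperplane of largest margin. When no separation exists, violations of the margin are accepted at a price. Given $M$ patterns ${\bf x}_\mu\in\mathbb R^N$ with classes $x^0_\mu=\pm1$, the Soft Margin Classifier (SMC) without bias minimizes

$$
E_{C,k}=\frac12\,{\bf w}\cdot{\bf w}+C\sum_{\mu=1}^M\zeta_\mu^k,\qquad \zeta_\mu=(1-x^0_\mu\,{\bf w}\cdot{\bf x}_\mu)_+ . \tag{1}
$$

The user chooses the hyperparameter $C>0$ and the exponent $k\ge1$.

Risau-Gusman and Gordon [2,3] computed the typical generalization error for $k=1,2$, with gaussian patterns and $N\to\infty$ at fixed $\alpha=M/N$. They optimized $C$ for several rules, and proposed in [2] a criterion for choosing $k$. If the unavoidable errors extend arbitrarily far from the hyperplane (rules of type I), take $k=1$. If they are confined to a strip (type II), take $k=2$. They also suggested examining $k=3$.

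We determine how far their optimal curves can be improved by changing the exponent. In their setting, which is recalled in section 2, Theorem 1 gives the order of the optimal curve uniformly in the rule and in $\alpha$. For $k=1$ its two bounds match only when the average stability is not small. We then obtain four comparisons.

* Every error reached with an exponent $k>1$ is reached with $k=1$ from at most $L_k$ times as many examples, where $L_k$ does not depend on the rule (Theorem 2).
* There is no such bound in the other direction, even for type II rules with three hyperplanes (Theorem 3).
* For the shifted linear rule, one of the type II examples of [2], the excess error at large $\alpha$ is exponentially smaller with $k=1$ than with $k=2$ (Theorem 4).
* For a linear rule with weak multiplicative noise, more examples can increase the optimally tuned error by an unbounded factor if and only if $k>2$ (Theorem 5).

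Order parameter equations like those of [3] have since been made rigorous [4,5]. The closest work is that of Taheri, Pedarsani and Thrampoulidis [4], who derive from them a lower bound in terms of Fisher information and solve the tuning problem for least squares. Their bound is common to all the losses they consider, so it cannot rank the exponents.

At finite $N$, upper bounds of order $\alpha^{-1/2}$ are known for Hebb's rule [6] and for a constrained version of $k=1$ [7]. These bounds do not improve in order as the noise vanishes. The small-noise dependence is known for logistic and probit teachers [8,9,10]. Theorem 1 takes $N\to\infty$ first, but covers arbitrary rules and gives a lower bound specific to each exponent.

Ben-David, Loker, Srebro and Sridharan [11] showed that $k=1$ has essentially the best worst-case error guarantee among convex losses. Our comparison holds rule by rule and concerns the number of examples. Its one-sided form recalls the Hodges–Lehmann comparison of the Wilcoxon and Student tests [12]. Theorem 5 contrasts with the monotonicity of optimally tuned ridge regression on isotropic gaussian data, proved in [13], where a non-gaussian counterexample is also given.

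Section 2 characterizes the angles that can be reached by varying $C$. Section 3 proves the general bounds and applies them to deterministic and stochastic rules. Section 4 discusses what remains open.

## 2. Which angles can be reached?

The patterns are independent with law $\mathcal N(0,I/N)$, and the teacher's vector satisfies $|{\bf w}_0|^2=N$. A *rule* is a conditional law of $x^0$ that depends on ${\bf x}$ only through $z={\bf w}_0\cdot{\bf x}$ and does not depend on $N$.

Let $\phi$ be the standard gaussian density and $H(x)=\int_x^\infty\phi$. The teacher's stability $s=x^0z$ has a density $p$ with

$$
p(x)+p(-x)=2\phi(x),\qquad\text{so that } p\le 0.8 .
$$

Put $s_\pm=\max(\pm s,0)$ and

$$
\gamma=\mathbb E s,\qquad \omega_j=\mathbb E s_-^j,\qquad\text{so that } \gamma+2\omega_1=\sqrt{2/\pi}. \tag{2}
$$

Thus $\gamma$ is the average stability $\langle\gamma_0\rangle$ of [2], and the $\omega_j$ are the moments of the distances of the errors made by ${\bf w}_0$. **We assume throughout that $\gamma>0$.** The case $\gamma<0$ follows by reversing ${\bf w}_0$.

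Let $G$ be a standard gaussian variable independent of $s$. A student whose acute angle to ${\bf w}_0$ has tangent $\nu$ has generalization error

$$
\epsilon_g=\mathbb P(s+\nu G<0)=\epsilon_g^\infty+\int_0^\infty[p(x)-p(-x)]\,H(x/\nu)\,dx, \tag{3}
$$

where $\epsilon_g^\infty=\mathbb P(s<0)$.

For $c>0$, define $g(x)=0$ when $x\le0$. For $x>0$, define $g=g(x)\in(0,x]$ by

$$
g=c\,(x-g)^{k-1}\quad(k>1),\qquad g=\min(x,c)\quad(k=1). \tag{4}
$$

This function is nondecreasing and 1-Lipschitz. Given $t>0$ and $\nu\ge0$, put

$$
a=t-s-\nu G .
$$

Inside expectations, $g$ and $g'$ are evaluated at $a$ unless another argument is shown.

**Proposition 1.** *As $N\to\infty$ with $M/N\to\alpha$, the angle between the SMC and ${\bf w}_0$ converges in probability to an acute angle. Its tangent $\nu(\alpha,C,k)>0$ is continuous in $\alpha$ and tends to $1/(\gamma\sqrt\alpha)$ as $C\to0$. A number $\nu>0$ equals $\nu(\alpha,C,k)$ for some $C$ if and only if there are $t,c>0$ with*

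$$
\alpha\,\mathbb E g^2=\nu^2,\qquad \alpha\,(\mathbb E[sg]+\mathbb E g')=1,\qquad \mathbb E[sg]>0 . \tag{5}
$$

These are the equations of [3,4,5] in other variables. We give the standard derivation, in the formulation of [14], in order to cover every $k$ and every rule.

*Proof.* Let $\ell(h)=(1-h)_+^k$ and $\lambda=1/(C\alpha)$, and write $\|\cdot\|$ for the $L^2$ norm. Consider the convex problem

$$
\min\ \frac\lambda2(m^2+\sigma^2)+\mathbb E\,\ell(ms+\sigma G+X)\quad\text{subject to }\|X\|\le\sigma/\sqrt\alpha, \tag{6}
$$

over numbers $m,\sigma$ and functions $X(s,G)$.

*Solution of (6).* The minimum is attained by weak compactness, and the optimal pair $(m,\sigma)$ is unique. We may take $0\le X\le(1-ms-\sigma G)_+$, and hence work in $L^{\max(2,k)}$. There the cost is continuous and the constraint is strictly feasible, so the Kuhn–Tucker conditions are necessary and sufficient. They ask for $\psi\in-\partial\ell(ms+\sigma G+X)$ and $\Lambda\ge0$ with

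$$
\lambda m=\mathbb E[s\psi],\qquad \lambda\sigma=\mathbb E[G\psi]+\Lambda/\sqrt\alpha,\qquad \psi\in\Lambda\,\partial\|X\|, \tag{7}
$$

the constraint being saturated if $\Lambda>0$.

If $\sigma=0$, then $X=0$ and $\psi=-\ell'(ms)$ is independent of $G$. This forces $\Lambda=0$ and $\psi=0$, which is impossible because $\mathbb P(ms<1)>0$. Hence $\sigma>0$. Also $\Lambda>0$, since otherwise $\psi=0$ and $\lambda\sigma=0$.

Therefore $\Lambda=\|\psi\|$ and $X=\tau\psi$ for some $\tau>0$. Equivalently, $X$ is the function (4), with constant $k\tau$, evaluated at $1-ms-\sigma G$. If $m\le0$, then $\bar\psi(s)=\mathbb E[\psi\,|\,s]$ is nondecreasing, giving the contradiction $\lambda m\ge\gamma\bar\psi(0)>0$. So $m>0$.

Set $t=1/m$, $\nu=\sigma/m$ and $c=k\tau t^{2-k}$. Then $tX=g(a)$, and the saturated constraint is the first equation of (5). Eliminating $\lambda$ from (7) and using $\mathbb E[Gg]=-\nu\,\mathbb Eg'$ gives the second. The inequality expresses $\lambda>0$. These substitutions can be reversed, with $\lambda$ defined by the first equation of (7).

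After minimization over $X$, the cost (6) is strictly convex in $(m,\sigma)$ and, for $\sigma>0$, continuous in $\alpha$. Its minimizer is therefore continuous in $\alpha$.

As $\lambda\to\infty$, comparison with the origin gives $m,\sigma,\|X\|\to0$. Then $\psi\to k$ in $L^2$ by dominated convergence, and (7) gives $\nu\to1/(\gamma\sqrt\alpha)$.

*Convergence.* Write ${\bf w}=m{\bf w}_0+\sqrt N{\bf v}$ with ${\bf v}\perp{\bf w}_0$. Then $x^0_\mu{\bf w}\cdot{\bf x}_\mu=ms_\mu+(\Xi{\bf v})_\mu$, where $\Xi$ is a standard gaussian $M\times(N-1)$ matrix independent of the $s_\mu$. Put

$$
V_N(m,r)=\min_{|{\bf v}|\le r}\frac1M\sum_\mu\ell\big(ms_\mu+(\Xi{\bf v})_\mu\big).
$$

We use the convex gaussian min-max theorem [15]. Let $\Phi=\min_{\bf v}\max_{\bf u}\,[{\bf u}\cdot\Xi{\bf v}+f({\bf v},{\bf u})]$ over compact convex sets, with $f$ continuous and convex-concave. Let $\Phi'$ be obtained by replacing ${\bf u}\cdot\Xi{\bf v}$ with $|{\bf v}|\,{\bf G}\cdot{\bf u}+|{\bf u}|\,{\bf G}'\cdot{\bf v}$, for independent standard gaussian vectors ${\bf G},{\bf G}'$. The theorem states that $\mathbb P(|\Phi-x|>\varepsilon)\le2\,\mathbb P(|\Phi'-x|\ge\varepsilon)$ for all $x$ and $\varepsilon>0$.

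Condition on the $s_\mu$ and express $\ell$ through its convex conjugate. Apply the theorem with ${\bf u}$ restricted to a box, and let the box grow at fixed $N$. In $\Phi'$ the best direction of ${\bf v}$ is $-{\bf G}'$. It therefore suffices to find the limit of

$$
\min_{0\le\sigma\le r}\ \min_{|{\bf X}|\le\sigma|{\bf G}'|}\frac1M\sum_\mu\ell(ms_\mu+\sigma G_\mu+X_\mu).
$$

For fixed $\sigma$, the inner minimum converges to $\min_{\|X\|\le\sigma/\sqrt\alpha}\mathbb E\ell(ms+\sigma G+X)$. For $\sigma=0$ this is the law of large numbers. For $\sigma>0$, the upper bound follows by inserting $X_\mu=X(s_\mu,G_\mu)$ with $X$ strictly feasible. For the lower bound, use

$$
\ell(h+X)\ge\min_x\Big[\ell(h+x)+\frac{x^2}{2\tau}\Big]-\frac{X^2}{2\tau},
$$

take the limit, and maximize over $\tau>0$ by Lagrange duality.

The inner minima are convex in $\sigma$. Pointwise convergence in probability of convex functions is locally uniform on open sets [16], and near $\sigma=0$ they are bounded below by the extension of a nearby chord. So their minima over $[0,r]$ converge too.

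Finally, the SMC's pair $(m,|{\bf v}|)$ minimizes the convex function $V_N(m,r)+N(m^2+r^2)/(2CM)$. By [16] again, it converges to the minimizer of (6). ∎

## 3. Results

Define the optimal curves

$$
\nu_k(\alpha)=\inf_{C>0}\nu(\alpha,C,k),\qquad \epsilon_k(\alpha)=\inf_{C>0}\epsilon_g .
$$

If $p(x)\ge p(-x)$ for $x>0$, then (3) increases with $\nu$, so the two optimizations coincide. This holds in all our examples.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive factors that depend **only on $k$**. For $d>0$ put

$$
\chi_k(x,d)=\begin{cases}(x/d)^k,&1\le k\le2,\\[2pt] \min\{\alpha x,\ (x/d)^{k-1}\}^2,&k>2,\end{cases}
\qquad Q_k(d)=\mathbb E\,\chi_k(s_-,d).
$$

The function $Q_k$ is continuous and nonincreasing. We call *effective margin* the unique solution $D_k=D_k(\alpha)$ of

$$
D_k=\frac1\alpha+Q_k(D_k). \tag{8}
$$

For $k\le2$ it is explicit within a factor of two:

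$$
\max\{1/\alpha,\ \omega_k^{1/(k+1)}\}\le D_k\le 1/\alpha+\omega_k^{1/(k+1)}. \tag{9}
$$

**Theorem 1.** *For every rule with $\gamma>0$, every $\alpha>0$ and every $k>1$,*

$$
\nu_k(\alpha)^2\asymp\frac{\min(1,D_k)}{\gamma^2\alpha}. \tag{10}
$$

*For $k=1$,*

$$
\frac{\min(1,D_1)}{\alpha}\lesssim\nu_1(\alpha)^2\lesssim\frac{\min(1,D_1)}{\gamma^2\alpha}. \tag{11}
$$

For the realizable rule, $D_k=1/\alpha$. The law $\epsilon_k\asymp1/\alpha$, found in [2] for $k=1,2$, thus holds for every exponent when $\alpha\ge1$.

We first note that the effective margins are ordered.

**Lemma 1.** *If $1\le j\le k$, then $D_j\le2D_k$. Moreover $\omega_1\le4D_k^2$.*

*Proof.* Let $d=D_k\ge1/\alpha$. We have $\chi_j(x,d)\le\chi_k(x,d)$ for $x\ge d$, and $\chi_j(x,d)\le1$ for $x\le d$. Since $\mathbb P(0<s_-\le d)\le d$,

$$
1/\alpha+Q_j(2d)\le1/\alpha+Q_k(d)+d=2d .
$$

Hence $D_j\le2d$. The second claim follows from $\omega_1\le D_1^2$. ∎

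### 3.1 The lower bound

For $k>1$, differentiating (4) gives $xg'/g=(k-1)x/[x-g+(k-1)g]$, which lies between $1$ and $k-1$. Put $\kappa=\min(1,k-1)$. For every $k\ge1$, almost every $x>0$ and every $r\ge1$, we obtain

$$
\kappa\, g(x)\le xg'(x)\le k\,g(x),\qquad r^\kappa g(x)\le g(rx)\le r^kg(x). \tag{12}
$$

Since either $g$ or $x-g$ is at least $x/2$, we also have

$$
\min\{x/2,\ c(x/2)^{k-1}\}\le g(x)\le\min\{x,\ cx^{k-1}\}. \tag{13}
$$

The next estimates do not assume (5), and will serve for both bounds.

**Lemma 2.** *Let $t,c>0$ and $\nu\ge0$. Put $d=t+\nu$, $b=g(d)$ and $J=\mathbb E[s_-g]$. Then:*

* *(i) $\mathbb Eg^2\gtrsim\min(d,1)\,b^2$.*
* *(ii) $\mathbb E[g^j;\,s\ge-d]\lesssim d\,b^j$ for $j=1,2$, and $\mathbb E[s_+g]\lesssim d^2b$.*
* *(iii) If $d\le2$, then $\mathbb E[sg]+\mathbb Eg'\lesssim b+J/d^2$.*
* *(iv) If $d\ge1$, then $\mathbb E[sg]+\mathbb Eg'\lesssim b\,(\gamma+1/d)$.*
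* *(v) If $k>1$ and $\mathbb E[sg]>0$, then $\gamma\gtrsim\min(d,1)^3/d$.*

*Proof.* (i) The event $\{|s|\le d/2,\ G\le-1\}$ has probability $\gtrsim\min(d,1)$. On it $a\ge d/2$, so $g(a)\ge2^{-k}b$.

(ii) If $s\ge-d$, then $a\le d(2+|G|)$, so $g(a)\le(2+|G|)^kb$. Also, $a>0$ requires $s<d(1+|G|)$. Integrate first over $s$, using $p\le1$, and then over $G$.

(iii) The density of $a$ is at most one, so $\mathbb E[g';a\le d]\le b$. By (12) and (ii),

$$
\mathbb E[g';a>d]\le\frac kd\,\mathbb Eg\lesssim\frac1d\Big(db+\frac Jd\Big).
$$

Finally $\mathbb E[sg]\lesssim b$ by (ii).

(iv) The function $\bar g(x)=\mathbb E\,g(t-x-\nu G)$ is nonincreasing, and $\bar g(0)\lesssim b$ by (12). Therefore

$$
\mathbb E[sg]=\gamma\,\bar g(0)-\mathbb E\big[\,|s|\,|\bar g(s)-\bar g(0)|\,\big]\lesssim\gamma b . \tag{14}
$$

The density of $u=s+\nu G$ is at most $(2/\rho)\phi(u/\rho)$, where $\rho^2=1+\nu^2$. On the range $0<t-u\le d/4$ this is at most $2/d$. Indeed, either $\rho\ge\nu\ge d/2$, or $u\ge d/4$ and we can use $x\phi(x)\le1/4$. Hence $\mathbb E[g';a\le d/4]\le2b/d$.

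For $d\ge1$ we have $a\le d(1+|s|+|G|)$, so $\mathbb Eg\lesssim b$. Thus $\mathbb E[g';a>d/4]\le4k\,\mathbb Eg/d\lesssim b/d$.

(v) If $|x|\le d/2$ and $-2\le G\le-1$, then $t-x-\nu G\in[d/2,5d/2]$. Since $\kappa>0$, (12) gives $-\bar g'(x)\gtrsim b/d$ for these $x$. The subtracted term in (14) is therefore

$$
\gtrsim\frac bd\,\mathbb E[s^2;|s|\le d/2]\gtrsim\frac bd\min(d,1)^3 .
$$

It is smaller than $\gamma\bar g(0)\lesssim\gamma b$, which proves the claim. ∎

Now take any solution of (5). Note that $\alpha\nu^2=\alpha^2\,\mathbb Eg^2$.

*Case $d\ge1$.* By (iv), $\alpha b\gtrsim(\gamma+1/d)^{-1}$. By (i),

$$
\alpha\nu^2\gtrsim(\gamma+1/d)^{-2}\gtrsim1 .
$$

If $k>1$, then (v) gives $1/d\lesssim\gamma$, so $\alpha\nu^2\gtrsim\gamma^{-2}$. Both lower bounds follow in this case.

*Case $d<1$.* The inequality $\mathbb E[sg]>0$ and (ii) give

$$
J\lesssim d^2b . \tag{15}
$$

Then (iii) gives $1/\alpha\lesssim b\le d$, and (i) gives

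$$
\alpha\nu^2\gtrsim d\gtrsim d+1/\alpha . \tag{16}
$$

We claim that also $\alpha\nu^2\gtrsim Q_k(d)$. We use the fact that $a\ge s_-$ whenever $s<0$ and $G\le0$.

For $k\le2$, this fact and (12) give

$$
J\ge\tfrac12\,bd\;\mathbb E[(s_-/d)^k;\ s_->d].
$$

The range $s_-\le d$ contributes at most $d$ to $Q_k(d)$. So (15) yields $Q_k(d)\lesssim d$, and the claim follows from (16).

For $k>2$, (13) gives $c\ge b\,d^{1-k}\gtrsim d^{1-k}/\alpha$, and then $\alpha g(x)\gtrsim\min\{\alpha x,(x/d)^{k-1}\}$. Consequently

$$
\alpha\nu^2\ge\tfrac12\,\alpha^2\,\mathbb E\,g(s_-)^2\gtrsim Q_k(d).
$$

We have shown that $\alpha\nu^2\gtrsim d+1/\alpha+Q_k(d)$. This sum is at least $D_k$: its first term suffices if $d\ge D_k$, and its other two terms suffice if $d<D_k$.

For $k>1$ it remains to show that $\gamma\gtrsim1$ in this case. From $J\ge\frac12b\,\mathbb E[s_-;s_->d]$ and (15) we obtain $\omega_1\lesssim d^2$. If $\gamma\le1/2$, then (2) forces $d\gtrsim1$, and (v) gives $\gamma\gtrsim1$. The lower bounds of Theorem 1 are proved.

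### 3.2 Reaching the bound

The limit $C\to0$ gives $\nu_k^2\le1/(\gamma^2\alpha)$. It is therefore enough to prove $\nu_k^2\lesssim D_k/\alpha$ when $D_k\le1/(4R)$, for a large constant $R=R(k)$. We do so by constructing a solution of (5).

*Choice of $t$.* For $k=1$ the loss has curvature only at the margin, and $p$ may vanish there. We place the margin using Riesz's rising sun argument.

Let $t_0=RD_k\le1/4$. Take an interval $I\subset[t_0/2,4t_0]$ with $|I|\ge t_0/2$. For $R\ge15$, Lemma 1 gives

$$
\mathbb P(s\in I)\ge2\phi(1)|I|-2\omega_1/t_0\ge0.4\,|I| .
$$

Let $t$ maximize $\mathbb P(t_0<s\le x)-(x-t_0)/5$ over $x\in[t_0,4t_0]$. The value at $4t_0$ is at least $0.6\,t_0$, and the value at $x$ is at most $0.6(x-t_0)$. Hence $2t_0\le t\le4t_0\le1$, and

$$
\mathbb P(t-r<s\le t)\ge r/5\quad(0\le r\le t/2),\qquad \mathbb P(t/4\le s\le t/2)\ge t/10 . \tag{17}
$$

*A rectangle of parameters.* Set $c=\theta\,t^{1-k}/\alpha$, with $g\equiv0$ when $\theta=0$, and consider

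$$
0\le\theta\le A,\qquad 0\le\nu\le B\sqrt{t/\alpha}.
$$

We will choose $A\ge1$, then $B$, then $R$. The implicit constants below, and the constants $K_i\ge1$, do not depend on these choices.

Since $\alpha t\ge2R$, a large $R$ ensures $\theta/\alpha\le t/4$ and $\nu\le t/4$. Then $t\le d\le5t/4$, and (13) gives $b\asymp\theta/\alpha$.

*Contribution of the errors.* For $x\ge t$, (13) gives $\alpha g(x)\le A\min\{\alpha x,(x/t)^{k-1}\}$. This minimum is at most $x/t$ when $k\le2$, and at least $x/t$ when $k>2$. In both cases

$$
\alpha^2g(x)^2\le A^2\chi_k(x,t),\qquad \alpha\,x\,g(x)\le A\,t\,\chi_k(x,t).
$$

By (12), $g(a)\le(2+|G|)^k\,g(\max(s_-,d))$. Moreover $Q_k(t)\le D_k\le t/R$ and $\omega_1\le t^2/R^2$. Splitting at $s=-d$ and using Lemma 2(ii), we find

$$
\alpha J\le K_1At^2/R,\qquad \alpha^2\,\mathbb Eg^2\le K_2A^2t . \tag{18}
$$

*Contribution of the correctly classified patterns.* We claim that

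$$
\mathbb E[s_+g]\gtrsim t^2b,\qquad \alpha\,\mathbb Eg'\ge\theta/K_3 . \tag{19}
$$

By (17), the event $\{t/4\le s\le t/2,\ -1\le G\le0\}$ has probability $\gtrsim t$. On it $t/2\le a\le t$, so $g(a)\gtrsim b$. This proves the first estimate. For $k>1$ it also proves the second, because $g'(a)\gtrsim b/t$ there.

For $k=1$ we have $\mathbb Eg'=\mathbb P(0<a<c)$. Assume $c>0$ and put $r=c+\nu\le t/2$. If $y=t-s\in(0,r)$, the interval $(y-c,y)$ meets $[-\nu,2\nu]$ in a length of at least $\min(c,\nu)$. Thus $\mathbb P(0<a<c\,|\,s)\ge\phi(2)\,c/r$, which also holds when $\nu=0$. The first part of (17) now gives $\mathbb Eg'\ge\phi(2)c/5$, as required.

*Solving the equations.* The functions

$$
f_1=\alpha(\mathbb E[sg]+\mathbb Eg')-1,\qquad f_2=\nu^2-\alpha\,\mathbb Eg^2
$$

are continuous on the rectangle, by dominated convergence and because $a$ has a density.

Choose $A=4K_3$, $B^2=K_2A^2$ and $R\ge2K_1K_3$. At $\theta=0$ we have $f_1=-1$. At $\theta=A$, (18) and (19) give

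$$
f_1\ge A/K_3-K_1A/R-1\ge1 .
$$

Also $f_2\le0$ at $\nu=0$, and $f_2\ge0$ on the opposite side by (18). The Poincaré–Miranda theorem [17] states that two continuous functions with these boundary signs have a common zero. At this zero, $\theta>0$ and hence $\nu>0$.

It remains to check the inequality in (5). Lemma 2(iii) and (18) give $1\lesssim\alpha b+A/R$, so $\alpha b\gtrsim1$ for large $R$. Then

$$
\alpha\,\mathbb E[sg]\ge t^2\,(1/K_4-K_1A/R)>0
$$

for large $R$. By Proposition 1, some $C$ achieves $\nu^2\le B^2t/\alpha\le4RB^2D_k/\alpha$. This completes the proof of Theorem 1. ∎

### 3.3 Comparison of the exponents

**Theorem 2.** *For each $k>1$ there is a constant $L_k$ with the following property. For every rule with $\gamma>0$ and all $\alpha,C>0$, there are $\alpha'\le L_k\alpha$ and $C'>0$ such that*

$$
\nu(\alpha',C',1)=\nu(\alpha,C,k).
$$

*In particular, the two classifiers have the same generalization error.*

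*Proof.* By (8), $D_1$ is nonincreasing in $\alpha$. For $L\ge1$, Theorem 1 and Lemma 1 give

$$
\nu_1(L\alpha)^2\lesssim\frac{\min(1,2D_k(\alpha))}{\gamma^2L\alpha}\lesssim\frac{\nu_k(\alpha)^2}{L}.
$$

For a large enough $L=L_k$, some $C'$ therefore satisfies $\nu(L\alpha,C',1)<\nu(\alpha,C,k)$. By (11), $\nu(\alpha',C',1)\to\infty$ as $\alpha'\to0$. Continuity gives equality at an intermediate $\alpha'$. ∎

The theorem does not need $\epsilon_g$ to be monotonic in the angle. It thus includes the reversed wedge rules of [2] with nonzero average stability.

### 3.4 Deterministic unrealizable rules

Let $x^0=\operatorname{sgn}\mathcal P(z)$ with

$$
\mathcal P(z)=z(z-\delta)(z-\delta-\eta),\qquad 0<\eta\le\delta\le1/2 . \tag{20}
$$

The vector ${\bf w}_0$ errs only for $\delta<z<\delta+\eta$. The rule is thus of type II, and its errors can be confined as close to the origin as desired.

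**Theorem 3.** *For the rule (20), let $\alpha_0=(\eta\delta)^{-1/2}$. For $1<k\le2$ and all $\alpha\ge\alpha_0$,*

$$
\frac{\epsilon_k(\alpha)-\epsilon_g^\infty}{\epsilon_1(\alpha)-\epsilon_g^\infty}\asymp\Big(\frac\delta\eta\Big)^{\frac{k-1}{4(k+1)}}.
$$

*For $k>2$ this ratio is $\gtrsim(\delta/\eta)^{1/12}$. At $\alpha_0$, the total errors satisfy*

$$
\epsilon_1(\alpha_0)\asymp\alpha_0^{-1},\qquad \epsilon_2(\alpha_0)\asymp\delta^{1/6}\alpha_0^{-5/6}.
$$

*Proof.* For $x>0$, the difference $p(x)-p(-x)$ vanishes on $(\delta,\delta+\eta)$ and equals $2\phi(x)$ elsewhere. The function $2\phi(x)H(x/\nu)$ is decreasing, and its integral over $x>0$ is $(\arctan\nu)/\pi$. The omitted interval contributes no more than the interval $(0,\eta)$. Hence $\epsilon_g-\epsilon_g^\infty\asymp\arctan\nu$.

We have $\omega_j\asymp\eta\delta^j$ for $1\le j\le2$. Also $\omega_1\le1/8$, so $\gamma>1/2$. For $1\le k\le2$ and $\alpha\ge\alpha_0$, (9) and Theorem 1 give

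$$
\epsilon_k(\alpha)-\epsilon_g^\infty\asymp(\eta\delta^k)^{\frac1{2(k+1)}}\,\alpha^{-1/2}. \tag{21}
$$

This proves the first claim, and $D_k\ge D_2/2$ proves the second. The last follows from (21) and $\epsilon_g^\infty\le\eta\le1/\alpha_0$. ∎

By (21), $k=2$ needs of the order of $(\delta/\eta)^{1/6}$ times as many examples as $k=1$ to reach a given small excess error. This factor is unbounded as $\eta\to0$.

The recommendation for type II rules also fails at large $\alpha$ for one of the examples from which it was drawn. Here constants matter, so we return to (5).

**Theorem 4.** *Let $\mathcal P(z)=z-\delta$ with $\delta>0$. There is $\rho=\rho(\delta)>0$ such that, for all sufficiently large $\alpha$,*

$$
\epsilon_1(\alpha)-\epsilon_g^\infty\le e^{-\rho\alpha}\,\big(\epsilon_2(\alpha)-\epsilon_g^\infty\big).
$$

*Proof.* The density $p$ equals $0$ below $-\delta$, $\phi$ on $(-\delta,\delta)$, and $2\phi$ above $\delta$. Thus $\gamma=2\phi(\delta)$. Put $F(t)=\mathbb P(|z|<t)$. For $t>\delta$,

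$$
\mathbb P(s<t)=F(t),\quad \mathbb E[s;s<t]=\gamma-2\phi(t)>0,\quad \mathbb E[s^2;s<t]=F(t)-2t\phi(t). \tag{22}
$$

For $k=1$, fix $t>\delta$ and set $c=\theta/\alpha$, $\nu=y/\sqrt\alpha$. As $\alpha\to\infty$, uniformly for bounded $(\theta,y)$,

$$
\alpha\,\mathbb E[sg]\to\theta(\gamma-2\phi(t)),\qquad \alpha\,\mathbb Eg'\to2\theta\phi(t),\qquad \alpha^2\,\mathbb Eg^2\to\theta^2F(t).
$$

So $f_1\to\theta\gamma-1$ and $\alpha f_2\to y^2-\theta^2F(t)$. For small $\varepsilon>0$, apply the Poincaré–Miranda theorem on the rectangle

$$
|\theta\gamma-1|\le\varepsilon,\qquad 0\le y\le(1+2\varepsilon)\sqrt{F(t)}/\gamma .
$$

It gives a solution of (5) for all large $\alpha$. Letting $\varepsilon\downarrow0$ and $t\downarrow\delta$, we obtain

$$
\limsup_{\alpha\to\infty}\alpha\nu_1^2\le F(\delta)/\gamma^2 . \tag{23}
$$

For $k=2$, $g(a)$ is a multiple of $a_+$. Every solution of (5) thus satisfies

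$$
\alpha\nu^2=\frac{\mathbb Ea_+^2}{\big(\mathbb E[sa_+]+\mathbb P(a>0)\big)^2},\qquad \mathbb E[sa_+]>0 .
$$

Take a sequence of solutions with $\alpha\to\infty$ along which $\alpha\nu^2$ tends to $\liminf\alpha\nu_2^2$. This limit is at most $\gamma^{-2}$, so $\nu\to0$. We may assume $t\to t_*\in[0,\infty]$. Since $\mathbb E[s(t-s)_+]<0$ for $0\le t\le\delta$, we must have $t_*>\delta$.

By (22), $\mathbb E[s(t-s)_+]+\mathbb P(s<t)=\gamma t$ for $t>\delta$. Therefore, with $s/\infty=0$,

$$
\gamma^2\liminf_{\alpha\to\infty}\alpha\nu_2^2=\mathbb E\Big(1-\frac s{t_*}\Big)_+^2\ge F(\delta)+2\int_\delta^{t_*}\Big(1-\frac x{t_*}\Big)^2\phi(x)\,dx>F(\delta). \tag{24}
$$

Finally, (3) gives $\epsilon_g-\epsilon_g^\infty=\int_\delta^\infty2\phi(x)H(x/\nu)\,dx$. As $\nu\to0$, its logarithm is $-(1+o(1))\,\delta^2/(2\nu^2)$. The strict gap between (23) and (24) proves the theorem. ∎

This is compatible with the advantage of $k=2$ at the finite values of $\alpha$ plotted in [2].

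### 3.5 Stochastic rules

Let $x^0=\operatorname{sgn}z$, with each class reversed independently with probability $\eta$. This is the multiplicative noise of [2].

**Theorem 5.** *For $0<\eta\le1/4$ and $\alpha\ge1$,*

$$
\big(\epsilon_k(\alpha)-\eta\big)^2\asymp
\begin{cases}
\alpha^{-2}+\eta^{1/(k+1)}/\alpha,&1\le k\le2,\\[3pt]
\alpha^{-2}+\min\{\eta\alpha,\ \eta^{1/(2k-1)}/\alpha\},&k>2 .
\end{cases} \tag{25}
$$

*For $k>2$, the training set sizes $\alpha_1=\eta^{-1/3}<\alpha_2=\eta^{-(k-1)/(2k-1)}$ satisfy*

$$
\frac{\epsilon_k(\alpha_2)}{\epsilon_k(\alpha_1)}\asymp\eta^{-\frac{k-2}{6(2k-1)}},
$$

*which diverges as $\eta\to0$. For $1\le k\le2$, on the contrary, $\epsilon_k(\alpha')\lesssim\epsilon_k(\alpha)$ whenever $\alpha'\ge\alpha\ge1$.*

*Proof.* Here $\gamma\asymp1$, $\omega_k\asymp\eta$ and $\epsilon_g=\eta+(1-2\eta)(\arctan\nu)/\pi$. For $k\le2$, (25) follows from (9) and Theorem 1. Its right side decreases with $\alpha$, which gives the last assertion.

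For $k>2$,

$$
Q_k(d)=\eta\,\mathbb E\min\{\alpha|z|,(|z|/d)^{k-1}\}^2\asymp\eta\min\{\alpha^2,d^{2-2k}\}.
$$

The upper estimate uses gaussian moments, and the lower one uses the event $|z|\ge1$. Equation (8) then gives

$$
D_k\asymp1/\alpha+\min\{\eta\alpha^2,\eta^{1/(2k-1)}\}\lesssim1,
$$

and Theorem 1 yields (25). Substitution gives $\epsilon_k(\alpha_1)\asymp\eta^{1/3}$ and $\epsilon_k(\alpha_2)\asymp\eta^{k/(4k-2)}$, the additive term $\eta$ being smaller than both. ∎

Between $\alpha_1$ and $\alpha_2$ the optimal error grows like $\sqrt{\eta\alpha}$, although $C$ is retuned at each $\alpha$. For $k=3$ it rises from order $\eta^{1/3}$ to order $\eta^{3/10}$. The exponents are close, so a large rise requires very weak noise.

The function $g$ explains the effect. It measures how much a pattern's stability increases when that pattern is included in the training set. For $k>2$, a margin narrow enough to give a small angle forces $g(x)\asymp x$ at distant errors. The SMC then partly memorizes each reversed class, and the damage grows with their number.

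## 4. Conclusions

For the rules considered, a single effective margin governs the optimal learning curves. When $\gamma\ge1/2$, $\alpha\ge1$ and $1\le k\le2$, Theorem 1 reads

$$
\nu_k(\alpha)\asymp\frac1\alpha+\sqrt{\frac{\omega_k^{1/(k+1)}}{\alpha}} .
$$

This suggests a replacement for the distinction between types I and II. For these rules and large $\alpha$, $k=2$ stays within a constant of $k=1$ exactly when $\omega_2^2\lesssim\omega_1^3$. Confinement of the errors to a strip does not ensure this condition. It does hold if they also form a fixed fraction of the patterns in that strip. In every case, the gain from a given exponent above one is bounded, whereas the loss can be arbitrarily large.

Several questions remain. We have not found the best constants $L_k$ or shown that they are bounded in $k$. The prefactors computed in [2] for the realizable rule indicate that $L_2\ge0.488/0.449$. For $k=1$ and small $\gamma$, the two sides of (11) differ by a factor $\gamma^{-2}$. Our proofs do not cover a bias, non-gaussian patterns, or the non-convex exponents $k<1$.
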